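# The law of the iterated logarithm for a triangular array of empirical processes without tail hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider triangular arrays of empirical processes, built on one i.i.d. sequence, whose one-dimensional marginals tend to zero in probability. We characterize the compact law of the iterated logarithm for them with no hypothesis on tails or covariances. For nested arrays whose uniform $L_1$ entropy is integrable, the characterization involves only convergence in probability, tails of envelopes and one-dimensional distributions. Among entropy bounds $H$ with $\inf_u H(u/2)/H(u)>1$, integrability is exactly the condition under which this simpler characterization is valid. For nested arrays satisfying the law we also determine the limit set, in terms of Cramér transforms when the individual summands are almost surely negligible.

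**Keywords:** Empirical process, law of the iterated logarithm, triangular array, uniform entropy, limit set.

**AMS subject classification:** 60B12, 60F15.

## 1. Introduction.

Let $X,X_1,X_2,\dots$ be i.i.d. random variables with law $P$ on a measurable space $\mathcal X$, and let $T$ be a parameter set. Let $f_n:\mathcal X\times T\to\mathbb R$ have finite envelopes $F_n(x):=\sup_t|f_n(x,t)|$. We study

$$U_n(t):=\sum_{i=1}^n f_n(X_i,t),\qquad t\in T.\tag{1.1}$$

We say that the compact law of the iterated logarithm (L.I.L.) holds if, almost surely, $\{U_n\}$ is relatively compact in $l_\infty(T)$ and its limit set is a nonrandom set $C$. The main example, which occurs in M-estimation and in kernel estimation, is

$$f_n(x,t)=c_n^{-1}\big(g(x,b_nt)-E[g(X,b_nt)]\big),\qquad c_n=(2n\ell_n)^{1/2}w(b_n),\qquad \ell_n:=\log\log n,\tag{1.2}$$

with $b_n\to0$. Theorem 3.1 of Arcones (1997), called Theorem A below, treats (1.2) under seven hypotheses. In our notation they are:

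- (i) $ut\in T$ for $t\in T$ and $0\le u\le1$.
- (ii) $w^{-2}(u)\operatorname{Cov}(g(X,us),g(X,ut))$ has a limit $\Gamma(s,t)$ as $u\to0$.
- (iii) $b_n$ is non-increasing and $c_n$ is non-decreasing.
- (iv) $b_m/b_n\to1$ and $c_m/c_n\to1$ as $n\to\infty$ and $m/n\to1$.
- (v) $d(ut,t)\to0$ as $u\uparrow1$, where $d$ is the pseudometric of $\Gamma$.
- (vi) $n\ell_n\sup_tE[f_n^2(X,t);F_n(X)>\eta/\ell_n]\to0$ for each $\eta>0$.
- (vii) For some $r_1,r_2>0$, $\ \sum_k\sup_{r_1/\log k\le r\le r_2}e^{-r_1/r}2^k\Pr\{F_{2^k}(X)>r\}<\infty$.

Under them, the compact L.I.L. is equivalent to three conditions: $(T,d)$ is totally bounded, $\sup_t|U_n(t)|\to0$ in probability, and a series of Gaussian tails formed with the variances of small increments converges. The set $C$ is then the unit ball of the reproducing kernel Hilbert space (r.k.h.s.) of $\Gamma$.

Hypotheses (vi) and (vii) restrict the tails beforehand, and they are not necessary for the L.I.L. Arcones notes that (vii) follows from a necessary condition when $c_n$ grows like a power of $n$. The later results known to us stay in the Gaussian range or concern a fixed random vector. Einmahl and Mason (1997) treat local empirical processes by Gaussian approximation. Einmahl and Li (2008) extend the characterization of Ledoux and Talagrand (1988) to normalizations with $c_n/n^{1/2}$ increasing. For general arrays the problem resembles the strong law for independent, non-identically distributed summands. That problem was solved on the line by Nagaev (1972), and Chapter 7 of Ledoux and Talagrand (1991) gives sufficient conditions in Banach spaces.

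Here we replace (i)–(vii) by

**(H.1)** $U_n(t)\to0$ in probability for each $t\in T$.

This only fixes the centering, and it follows from (ii) by the Chebyshev inequality. For some results we also assume that the array is *nested*:

**(H.2)** For $m\le n$ and $t\in T$, there are $u\in[0,1]$ and $s\in T$ with $f_n(\cdot,t)=uf_m(\cdot,s)$.

This follows from (i) and (iii).

In Section 2 we prove the inequalities that we need. The principal one, Theorem 2.3, bounds a tail over a class of integrable entropy by a Chernoff bound for single functions.

In Section 3 we characterize the compact L.I.L. under (H.1) alone. One of the conditions involves conditional Rademacher averages. If the array is nested and has integrable uniform $L_1$ entropy, or is nested and satisfies a weak form of (vii), that condition reduces to a series of envelope tails. We show by examples that the entropy condition is sharp, and that (vii) is not necessary but cannot simply be deleted from Theorem A.

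In Section 4 we identify the limit set under (H.1) and (H.2). We recover the r.k.h.s. ball without (iv) and (v).

We now fix the notation. Let $[n]=\{1,\dots,n\}$, $S_If:=\sum_{i\in I}f(X_i)$ and $S_n:=S_{[n]}$. Let $\{\epsilon_i\}$ be a Rademacher sequence independent of $\{X_i\}$. For a pointwise bounded class of functions $\mathcal G$, let $\|\cdot\|_{\mathcal G}$ be the supremum over $f\in\mathcal G$ of the absolute value, and put

$$Z_n(\mathcal G):=\Big\|\sum_{i\le n}\epsilon_if(X_i)\Big\|_{\mathcal G},\qquad R_I(\mathcal G):=E_\epsilon\Big\|\sum_{i\in I}\epsilon_if(X_i)\Big\|_{\mathcal G},\qquad R_n:=R_{[n]},$$

$$p_n(\mathcal G,r):=\sup\Big\{p\ge0:\ n\sup_{f\in\mathcal G}E\big[\cosh\big(p\min(|f(X)|/r,1)\big)-1\big]\le p\Big\}.$$

By convexity, the defining inequality holds for every finite $p\le p_n(\mathcal G,r)$. This number is non-decreasing in $r$ and depends only on one-dimensional distributions. It plays the role of the roots in Nagaev's criterion. We write $N(u,\mathcal G,Q)$ for the least number of closed $L_1(Q)$ balls of radius $u$, centered in $\mathcal G$, which cover $\mathcal G$. In covering numbers, $Q$ is always a finitely supported probability.

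An *array* is a sequence of classes $\mathcal G=(\mathcal G_n)$. Let $B_k:=\{n:2^{k-1}<n\le2^k\}$, let $\mathcal G^k:=\bigcup_{n\in B_k}\mathcal G_n$, and let $G^k$ be the envelope of $\mathcal G^k$. With $\inf\emptyset=\infty$, define

$$\begin{aligned}
\tau(\mathcal G)&:=\inf\Big\{r>0:\sum_k2^k\Pr\{G^k(X)>r\}<\infty\Big\},\\
\sigma(\mathcal G)&:=\inf\Big\{r>0:\sum_k\exp\big(-2p_{2^k}(\mathcal G^k,r)\big)<\infty\Big\},\\
\rho(\mathcal G)&:=\inf\Big\{r>0:\sum_k\Pr\{R_{2^k}(\mathcal G^k)>r\}<\infty\Big\}.
\end{aligned}$$

A finite partition is a measurable map $\pi:T\to T$ with finite range. The arrays attached to (1.1) are

$$\mathcal F_n:=\{f_n(\cdot,t):t\in T\},\qquad \mathcal F^\pi_n:=\{f_n(\cdot,t)-f_n(\cdot,\pi(t)):t\in T\}.$$

As in Arcones (1997), the classes are image admissible Suslin (Dudley, 1984): $T$ is a Suslin space, the $f_n$ are jointly measurable, and probabilities are completed. The closure of the trace of a class on a finite sample is then a random compact set, and the events below can be expressed through these sets. When we choose a function after fixing part of the sample, we are only bounding a section in Fubini's theorem, so no measurable selection is needed.

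## 2. Some general facts on empirical processes and their arrays.

The average $R_I$ is non-decreasing and subadditive in $I$. It lies between the maximum and the sum of the numbers $\sup_f|f(X_i)|$, $i\in I$. It is at most doubled when the functions are composed with a contraction vanishing at $0$ (Ledoux and Talagrand, 1991, Theorem 4.12).

We use the isoperimetric inequality in the following form.

**LEMMA 2.1.** *Let $\Phi_I\ge0$ be a function of $(X_i)_{i\in I}$ which is non-decreasing and subadditive in $I\subset[n]$. Suppose that $\Pr\{\Phi_{[n]}\le a\}\ge1/2$. Let $q\ge2$ be an integer and let $j\ge0$. Then, outside an event of probability at most $2^qq^{-j}$, there is a set $J$ with $|J|\le j$ and $\Phi_{[n]\setminus J}\le qa$.*

PROOF. Let $A=\{\Phi_{[n]}\le a\}$. Let $D(x)$ be the least number of indices $i$ with $x_i\notin\{y_i^1,\dots,y_i^q\}$, over $y^1,\dots,y^q\in A$. Theorem 3.1.1 of Talagrand (1995) states that $E^*q^{D}\le\Pr(A)^{-q}$. If $D(x)\le j$, all but at most $j$ indices fall into $q$ sets, on each of which $x$ agrees with a point of $A$. $\square$

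The next lemma is elementary. The proof of (2.1) is a two-sample argument in the spirit of Vapnik and Chervonenkis (1971). For fixed vectors with random signs, a comparison of this kind is due to Dilworth and Montgomery-Smith (1993). The proof of (2.3) uses the Hoffmann-Jørgensen iteration.

**LEMMA 2.2.** *For every class $\mathcal G$ and every $r>0$,*

$$\Pr\{Z_n>12r\}\le\Pr\{R_n>r\}+4e^{-2p_n(\mathcal G,r)},\tag{2.1}$$

$$\Pr\{R_n>2r\}\le8\Pr\{Z_n>r\},\tag{2.2}$$

$$e^{-2p_n(\mathcal G,8r)}\le e^{12}\max(\Pr\{Z_n>r\},e^{-n}).\tag{2.3}$$

PROOF. Take $r=1$. Let $I$ be an independent, uniformly distributed subset of $[n]$, and let $W_If=\sum_{i\in I}\epsilon_if(X_i)$. Given the sample and the signs, $\|W_I-W_{I^c}\|_{\mathcal G}$ has mean $R_n$. So, on $\{Z_n>12,R_n\le1\}$, it is at most $2$ with conditional probability at least $1/2$. In that case $\|W_I\|_{\mathcal G}>5$.

Choose $f$ with $|W_If|>5$, using only $I$ and the variables indexed by $I$. Then $|W_{I^c}f|>3$. Moreover, $|f(X_i)|\le R_n\le1$ for all $i$, so $f$ may be clipped at $\pm1$. For finite $p\le p_n(\mathcal G,1)$, the Chernoff bound shows that this has conditional probability at most $2e^{-3p+p}$. This proves (2.1).

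Inequality (2.2) follows from the Paley–Zygmund inequality and the bound $E_\epsilon Z_n^2\le2R_n^2$ of Latała and Oleszkiewicz (1994).

For (2.3), let $q$ be the maximum on the right. We may assume that $q\le e^{-12}$, so that $p:=\frac12\log(1/q)\in[6,n/2]$. Fix $f\in\mathcal G$. The Lévy inequality gives $n\Pr\{|f(X)|>1\}\le4q$.

Let $f'=fI_{|f|\le1}$ and $W_m=\sum_{i\le m}\epsilon_if'(X_i)$. By symmetry and the Lévy inequality, $\Pr\{\max_m|W_m|>1\}\le4q$. The steps are bounded by $1$, so the strong Markov property gives $\Pr\{|W_n|>2j\}\le(4q)^j$. Hence

$$\big(E\cosh(pf'(X)/8)\big)^n\le e^{p/4}\sum_{j\ge0}(4qe^{p/4})^j\le2e^{p/4}\le e^{3p/8}.$$

Since $p\le n/2$, this gives $nE[\cosh(pf'(X)/8)-1]\le p/2$. The event $\{|f(X)|>1\}$ adds at most $4qe^p\le1$. Therefore $p_n(\mathcal G,8)\ge p$. $\square$

Bounds based on an envelope $\delta$, such as those of Talagrand (1989), allow probabilities like $\exp(-c(r/\delta)\log(r/\delta))$, however rarely each single function is large. The next theorem removes this term. In its proof, the large values of a function are recognized from a few sample points, an idea which we borrow from sample compression (Floyd and Warmuth, 1995).

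**THEOREM 2.3.** *Let $\mathcal G$ be a class of functions bounded by $\delta$, and let $H(u):=\sup_Q\log N(u,\mathcal G,Q)$. Suppose that:*

*(i) $\Pr\{R_n\le r/4\}\ge1/2$.*

*(ii) $\delta+\int_0^{2\delta}H(u)\,du\le10^{-5}r$.*

*Then $\Pr\{R_n>91r\}\le10\,e^{-2p_n(\mathcal G,r)}$.*

PROOF. Take $r=1$ and a finite $p$ with $0<p\le p_n(\mathcal G,1)$. Then $nE[\cosh(pf(X))-1]\le p$ for $f\in\mathcal G$. Put $\kappa=\int_0^{2\delta}H$. Since $H$ is non-increasing and vanishes on $[2\delta,\infty)$, we have $uH(u)\le\kappa$ for all $u$. Lemma 2.1 with $q=2$ gives $\Pr\{R_n>\frac12+j\delta\}\le4\cdot2^{-j}$. So $ER_n\le\frac12+4\delta\le1$.

Let $\mathcal G'$ consist of the functions of $\mathcal G$ clipped at $\pm1/p$, and put

$$h_f:=(|f|-1/p)_+,\qquad A_I:=\sup_{f\in\mathcal G}S_Ih_f.$$

Then $R_n\le R_n(\mathcal G')+A_{[n]}$. By contraction, $ER_n(\mathcal G')\le2$. Lemma 2.1 with $a=4$, $q=2$ and $j=3p$ gives

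$$\Pr\{R_n(\mathcal G')>11\}\le4e^{-2p}.\tag{2.4}$$

Since $h_f\le pf^2/4\le(\cosh(pf)-1)/(2p)$, we have $nEh_f(X)\le1/2$. Symmetrization and contraction give $EA_{[n]}\le9/2$. By Lemma 2.1, outside an event of probability $4e^{-2p}$ there is a set $J$ with

$$|J|\le3p,\qquad A_{[n]\setminus J}\le18.\tag{2.5}$$

Let $\Omega_0$ be the event that such a $J$ exists and $A_{[n]}>80$. It remains to prove that $\Pr(\Omega_0)\le2e^{-7p}$.

Fix a sample in $\Omega_0$ and a function $f$ with $s:=S_nh_f>80$. Put

$$D:=\sup_{g\in\mathcal G}\Big|\sum_{i\le n}\epsilon_i\min(h_f,h_g)(X_i)\Big|.$$

For $l\ge1$, let $d_l=2^{-l}\delta$, $V_l=\{i:d_l<h_f(X_i)\le2d_l\}$ and $n_l=|V_l|$. Then $\sum_ln_ld_l\le s$. On $V_l$, replace $\mathcal G$ by a net of radius $d_l/40$ for the empirical measure of $V_l$. The map $g\mapsto\min(h_f,h_g)$ is a pointwise contraction, and on $V_l$ its values lie in $[0,2d_l]$. Also, $E_\epsilon\max_v|\langle\epsilon,v\rangle|\le b(2\log2N)^{1/2}$ for $N$ vectors of Euclidean norm at most $b$. Thus

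$$E_\epsilon D\le\sum_l\Big(\frac{n_ld_l}{40}+(8n_ld_l)^{1/2}\big(d_l(1+H(d_l/40))\big)^{1/2}\Big).$$

Now $\sum_ld_lH(d_l/40)\le80\sum_l\int_{d_l/80}^{d_l/40}H\le80\kappa$. By the Cauchy–Schwarz inequality and (ii),

$$E_\epsilon D\le s/40+\big(8s(\delta+80\kappa)\big)^{1/2}\le s/20.$$

So $D\le s/10$ with conditional probability at least $1/2$. Suppose that this occurs, and let $I=\{i:\epsilon_i=1\}$. Taking $g=f$ in $D$, we get $S_Ih_f\ge0.45s$.

We make two choices, using only $I$ and $(X_i)_{i\in I}$. First, we choose $J'\subset I$ with $|J'|\le3p$ and $A_{I\setminus J'}\le18$. Such a set exists on $\Omega_0$, by (2.5). Second, we choose $\mathcal L\subset\mathcal G$ such that each function of $\mathcal G$ is within $1$ of a member of $\mathcal L$ for the distance $S_{J'}|f-g|$. This can be done with

$$\log|\mathcal L|\le H(1/(3p))\le3p\kappa\le p.$$

Let $g\in\mathcal L$ approximate our function $f$. Then

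$$S_I\min(h_f,h_g)\ge S_{J'}h_f-1\ge0.45s-19.$$

Since $D\le s/10$, it follows that $S_{I^c}h_g\ge0.35s-19>9$.

Given $I$ and $(X_i)_{i\in I}$, the list $\mathcal L$ is fixed and the other observations are i.i.d. with law $P$. Since $e^{(y-1)_+}\le\cosh y$ for $y\ge0$, we have $E\exp(pS_{I^c}h_g)\le e^p$ for each $g\in\mathcal L$. So the conditional probability that $S_{I^c}h_g>9$ for some $g\in\mathcal L$ is at most $e^pe^{-8p}$. Hence $\Pr(\Omega_0)\le2e^{-7p}$. Together with (2.4) and (2.5), this proves the theorem. $\square$

Next, we pass to arrays. By the Hewitt–Savage law, $L(\mathcal G):=\limsup_n\|S_n\|_{\mathcal G_n}$ is a.s. constant.

**LEMMA 2.4.** *Suppose that $\sup_{f\in\mathcal G_n}\Pr\{|S_nf|>\eta\}\to0$ for each $\eta>0$. Let $\beta:=\max(\rho(\mathcal G),\sigma(\mathcal G))$. Then*

$$\sup_{f\in\mathcal G^k}\max_{m\le2^k}\Pr\{|S_mf|>\eta\}\to0\quad\text{for each }\eta>0,\tag{2.6}$$

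$$\sum_k\Pr\Big\{\max_{m\le2^k}\|S_m\|_{\mathcal G^k}>r\Big\}<\infty\quad\text{for each }r>36\beta,\tag{2.7}$$

*and $L(\mathcal G)/36\le\beta\le64L(\mathcal G)$.*

PROOF. For real i.i.d. summands and $m\le n$, we have $\Pr\{|S_m|>x\}\le3\Pr\{|S_n|>x/10\}$ (Montgomery-Smith, 1993). Since $2^k<2n$ for $n\in B_k$, (2.6) follows.

Define $\zeta$ like $\rho(\mathcal G)$, with $Z$ in place of $R$. Lemma 2.2 gives $\zeta\le12\beta$ and $\beta\le8\zeta$. By (2.6), symmetrization and the Lévy inequality, for large $k$,

$$\Pr\Big\{\max_{m\le2^k}\|S_m\|_{\mathcal G^k}>3r\Big\}\le8\Pr\{Z_{2^k}(\mathcal G^k)>r\}.$$

This proves (2.7), and hence $L(\mathcal G)\le36\beta$.

It remains to show that $\zeta\le8L(\mathcal G)$. Let $r>r'>L(\mathcal G)$. Let $m_k$ maximize $\Pr\{\|S_m\|_{\mathcal G^k}>r\}$ over $m\le2^{k-2}$. Put $I_k=(2^{k-2},2^{k-2}+m_k]$ and $A_k=\{\|S_{I_k}\|_{\mathcal G^k}>r\}$. Given the signs, the sum in $Z_{2^k}$ splits into eight sums, each with constant sign and at most $2^{k-2}$ terms. So

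$$\Pr\{Z_{2^k}(\mathcal G^k)>8r\}\le8\Pr(A_k).$$

Suppose that $\sum_k\Pr(A_k)=\infty$. The series then diverges over the integers of one parity, and we keep only those. Fix the observations in $\bigcup_{j\ge k}I_j$ so that $A_k$ occurs. Choose $n\in B_k$ and $f\in\mathcal G_n$ with $|S_{I_k}f|>r$. The other terms of $S_nf$ are independent of the fixed observations. By (2.6), for large $k$, $|S_nf|>r'$ with conditional probability at least $1/2$.

Decomposing according to the last $k\in[k_0,k_1]$ for which $A_k$ occurs (compare Pruitt, 1981, Lemma 3.4), we get

$$\Pr\Big\{\sup_{n>2^{k_0-1}}\|S_n\|_{\mathcal G_n}>r'\Big\}\ge\tfrac12\Pr\Big(\bigcup_{k_0\le k\le k_1}A_k\Big).\tag{2.8}$$

The $A_k$ are independent, so the right side tends to $1/2$ as $k_1\to\infty$. This contradicts $r'>L(\mathcal G)$. $\square$

## 3. Necessary and sufficient conditions for the L.I.L.

We will use either of two further hypotheses. The first puts no restriction on tails, and the second puts none on the size of the classes.

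**(H.3)** For each $M<\infty$ there is a non-increasing function $H_M$ with $\int_0^1H_M(u)\,du<\infty$ such that $\log N(u,\mathcal F_n,Q)\le H_M(u)$ for all $n$, all $u>0$ and all $Q$ supported in $\{F_n\le M\}$.

**(H.4)** There are $a>0$ and positive numbers $\mu_k$ such that $\sum_ke^{-\mu_k}<\infty$ and $2^k\Pr\{F^k(X)>a/\mu_k\}\le e^{-\mu_k/2}$ for large $k$.

Our main result is the following.

**THEOREM 3.1.** *Assume (H.1). Consider the statements:*

*(a) The compact L.I.L. holds for $\{U_n\}$.*

*(b) $\sup_t|U_n(t)|\to0$ in probability, $\ \rho(\mathcal F)+\sigma(\mathcal F)<\infty$, and $\ \inf_\pi\big(\rho(\mathcal F^\pi)+\sigma(\mathcal F^\pi)\big)=0$.*

*(c) $\sup_t|U_n(t)|\to0$ in probability, $\ \tau(\mathcal F)+\sigma(\mathcal F)<\infty$, and $\ \inf_\pi\big(\tau(\mathcal F^\pi)+\sigma(\mathcal F^\pi)\big)=0$.*

*Then (a) and (b) are equivalent, and they imply (c). If (H.2) holds, together with (H.3) or (H.4), then all three statements are equivalent.*

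PROOF. Assume (a). Then $L(\mathcal F)<\infty$. The set $C$ is compact and consists of measurable functions. Given $\eta>0$, take a finite $\eta$-net of $C$, and a partition $\pi$ such that $|x(t)-x(\pi(t))|\le\eta$ for each $x$ in the net and each $t$. Since $\operatorname{dist}(U_n,C)\to0$ a.s., we have $L(\mathcal F^\pi)\le3\eta$. As $\eta$ is arbitrary, this and (H.1) give $\sup_t|U_n(t)|\to0$ in probability. So Lemma 2.4 applies to $\mathcal F$ and to each $\mathcal F^\pi$, and (b) follows.

Assume (b). By Lemma 2.4, $L(\mathcal F)<\infty$, and $L(\mathcal F^{\pi_j})\to0$ for some partitions $\pi_j$. Hence $\{U_n\}$ is a.s. totally bounded. Its limit points lie in the separable closed subspace spanned by the indicators of the cells of the $\pi_j$. For $x$ in a countable dense subset of this subspace, the distance from $x$ to the limit set is $\liminf_n\|U_n-x\|_\infty$. It is a.s. constant by the Hewitt–Savage law. These distances determine the limit set, so (a) holds.

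Since $R_{2^k}(\mathcal G^k)\ge\max_{i\le2^k}G^k(X_i)$, we have $\tau\le\rho$ for every array. So (b) implies (c).

Assume now (c) and (H.2). Let $\mathcal G$ be $\mathcal F$ or some $\mathcal F^\pi$, and write $m=2^{k-1}$. We first show that

$$R_{2^k}(\mathcal G^k)\to0\quad\text{in probability}.\tag{3.1}$$

By (H.2), $\|S_{2^k}\|_{\mathcal F^k}\le\|S_{2m}\|_{\mathcal F_m}$. The right side is at most the sum of two copies of $\sup_t|U_m(t)|$, so it tends to $0$ in probability. By (2.6) and independence, for large $k$ and every $I\subset[2^k]$,

$$\Pr\{\|S_I\|_{\mathcal F^k}>2\eta\}\le2\Pr\{\|S_{2^k}\|_{\mathcal F^k}>\eta\}.$$

Conditioning on the signs, we get $Z_{2^k}(\mathcal F^k)\to0$ in probability. Now (2.2) and $R_{2^k}(\mathcal G^k)\le2R_{2^k}(\mathcal F^k)$ give (3.1).

Suppose that (H.3) holds. Fix $M>\tau(\mathcal F)$. For $\delta>\tau(\mathcal G)$, let $D_k=\{F_m\le M,\ G^k\le\delta\}$. Since $F_m\le F^{k-1}$, we have $\sum_k2^k\Pr\{X\notin D_k\}<\infty$. By (H.2), each member of $\mathcal G^k$ has the form $uf-u'f'$, with $f,f'\in\mathcal F_m$ and $u,u'\in[0,1]$. Discretizing these four parameters, we see that the class $\{fI_{D_k}:f\in\mathcal G^k\}$ has uniform entropy at radius $v$ at most

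$$H^*(v):=2H_M(v/8)+2\log(1+8M/v).$$

This bound does not depend on $k$, $\pi$ or $\delta$. Put $h(\delta)=10^5\big(\delta+\int_0^{2\delta}H^*\big)$, which is finite and continuous, with $h(0)=0$. By (3.1) and Theorem 2.3, for $r\ge h(\delta)$ and large $k$,

$$\Pr\{R_{2^k}(\mathcal G^k)>91r\}\le10\exp\big(-2p_{2^k}(\mathcal G^k,r)\big)+2^k\Pr\{X\notin D_k\}.$$

Hence $\rho(\mathcal G)\le91\max\big(\sigma(\mathcal G),h(\tau(\mathcal G))\big)$, and (b) follows.

Suppose instead that (H.4) holds. Let $r>\tau(\mathcal G)$ and $\eta>0$. Take an integer $q\ge2$ with $2a/\log q\le\eta$. By (3.1) and Lemma 2.1, outside an event of probability $2^qe^{-\mu_k}$ there is a set $J$ with $|J|\le\mu_k/\log q$ and $R_{[2^k]\setminus J}(\mathcal G^k)\le\eta$. Outside an event of probability $e^{-\mu_k}$, at most one $i\le2^k$ has $F^k(X_i)>a/\mu_k$. Outside an event of summable probability, $G^k(X_i)\le r$ for all $i\le2^k$. Since $G^k\le2F^k$, outside these three events

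$$R_{2^k}(\mathcal G^k)\le\eta+r+2a|J|/\mu_k\le r+2\eta.$$

So $\rho(\mathcal G)\le\tau(\mathcal G)$, and (b) follows again. $\square$

**REMARKS 3.2.** In (1.2), hypothesis (H.3) holds if $\{g(\cdot,t):t\in T\}$ is a VC subgraph class and $\sup_t|E[g(X,b_nt)]|=O(c_n)$. Indeed, on $\{F_n\le M\}$ the functions $g(\cdot,b_nt)/c_n$ are then uniformly bounded. The usual covering bound (van der Vaart and Wellner, 1996, Theorem 2.6.7) gives $H_M(u)=O(\log(1/u))$. For such classes, under (i), (iii) and (H.1), statement (c) is a complete criterion, whatever the tails and the growth of $c_n$.

Under (H.2), $\tau(\mathcal F)=\inf\{r:\sum_n\Pr\{F_n(X)>r\}<\infty\}$. Hypothesis (vii) then implies both $\tau(\mathcal F)=0$ and (H.4). For the latter, let $\alpha_k$ be the $k$-th term of the series in (vii), and take $a=2r_1$ and $e^{-\mu_k}=2\alpha_{k-1}+(k-1)^{-2}$. So every process covered by Theorem A is covered by the last part of Theorem 3.1.

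In this last situation $\sigma$ can be expressed through variances, as in Theorem A. Put

$$v_k(\mathcal G):=2^k\sup_{f\in\mathcal G^k}E\min(f^2(X),1),\qquad\omega(\mathcal G):=\inf\Big\{\eta>0:\sum_ke^{-\eta/v_k(\mathcal G)}<\infty\Big\}.$$

**COROLLARY 3.3.** *Assume (H.1), (H.2), (H.4) and $\tau(\mathcal F)=0$. Then the compact L.I.L. holds if and only if $\sup_t|U_n(t)|\to0$ in probability, $\omega(\mathcal F)<\infty$ and $\inf_\pi\omega(\mathcal F^\pi)=0$.*

PROOF. Let $\mathcal G$ be $\mathcal F$ or $\mathcal F^\pi$, so that $\tau(\mathcal G)=0$. Let $v_k'=2^k\sup_{f\in\mathcal G^k}E\min(f^2,r^2)$ and $\nu_k=2^k\Pr\{G^k(X)>r\}$. Then $v_k\le v_k'+\nu_k$. Since $\cosh y-1\ge y^2/2$, we also have $p_{2^k}(\mathcal G^k,r)\le2r^2/v_k'$. Therefore

$$e^{-8r^2/v_k}\le e^{-2p_{2^k}(\mathcal G^k,r)}+e^{-4r^2/\nu_k},$$

and so $\omega\le8\sigma^2$.

Conversely, let $\omega<\eta\le2r^2/\cosh(a/r)$, and put $p=\min(\mu_k/2,\eta/(2v_k))$, which tends to infinity. In the inequality defining $p_{2^k}(\mathcal G^k,r)$, the event $\{F^k>a/\mu_k\}$ contributes at most $e^{-\mu_k/2}e^p\le1$. On its complement, $p|f|/r\le a/r$, and $|f|\le1$ for large $k$. The contribution there is at most $\cosh(a/r)p^2v_k/(2r^2)\le p/2$. So $p_{2^k}(\mathcal G^k,r)\ge p$ for large $k$, and $\sigma\le r$. Now apply Theorem 3.1. $\square$

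We next show that integrability is the exact requirement in (H.3), among bounds which grow at least like a power.

**THEOREM 3.4.** *Let $H:(0,1]\to(0,\infty)$ be non-increasing. Suppose that $H(u/2)\ge\lambda H(u)$ for some $\lambda>1$ and all $u$, and that $\int_0^1H=\infty$. Then there is a process of the form (1.2) such that:*

*(a) Hypotheses (i)–(vi) and the three conditions of Theorem A hold.*

*(b) Statement (c) of Theorem 3.1 holds, with $\tau(\mathcal F)=\sigma(\mathcal F)=0$.*

*(c) $\log N(u,\mathcal F_n,Q)\le H(u)$ for all $n$, all $Q$ and all $u\le1$.*

*(d) $\limsup_n\sup_t|U_n(t)|=\infty$ a.s.*

PROOF. Let $X=(V,\xi)$, where $V$ is uniform on $(0,1]$ and $\xi$ is an independent random sign. Cut $D_k=(2^{-k},2^{1-k}]$ into $2^k$ intervals of length $4^{-k}$, called cells. Put

$$c^{-1}=2\sum_{i\ge0}(i+1)\lambda^{-i},\qquad n_l=\lfloor cH(2^{2-l})\rfloor\quad(l\ge2).$$

Then $n_l\to\infty$ and $\sum_l2^{-l}n_l=\infty$. So we can choose finite intervals $\Delta_k\subset\{2,3,\dots\}$, empty for small $k$ and moving slowly enough, such that

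$$\min\Delta_k\to\infty,\qquad\sum_{l\in\Delta_k}2^{-l}n_l\to\infty,\qquad J_k:=\sum_{l\in\Delta_k}n_l\le(\log k)^{1/2}.$$

Let $\mathcal K_k$ consist of the functions $\xi\sum_{l\in\Delta_k}2^{-l}I_{A_l}(V)$, where the $A_l$ are disjoint and $A_l$ is a union of at most $n_l$ cells of $D_k$. Let $T=\{(s,k,h):0\le s\le1,\ k\ge1,\ h\in\mathcal K_k\}$, with

$$u(s,k,h)=(us,k,h),\qquad g(\cdot,(s,k,h))=hI_{s=2^{-k}}.$$

Take $b_n=1/n$, and $w(u)=(u/(2\log\log(1/u)))^{1/2}$ for small $u$. Then $c_n=1$ and $\mathcal F_n=\bigcup_{2^k\ge n}\mathcal K_k$.

For each fixed $t$, $g(\cdot,ut)=0$ for small $u$, so $\Gamma\equiv0$. The envelope $F_n$ tends to $0$ uniformly and vanishes outside $\{V\le2/n\}$. Hence $\tau(\mathcal F)=0$ and $\sup_t|U_n(t)|\to0$ in probability. Also, for large $k$,

$$2^k\sup_{f\in\mathcal F^k}\Pr\{f(X)\ne0\}\le k2^{-k}.$$

This gives (vi), the convergence of the variance series of Theorem A, and $p_{2^k}(\mathcal F^k,r)\ge k/2$ for large $k$. So $\sigma(\mathcal F)=0$. Taking $\pi$ constant, equal to a point with $s=0$, we obtain (a) and (b).

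For (c), let $2^{1-m}\le u<2^{2-m}$. From each function, delete the levels $l>m$, which changes it by at most $2^{-m}$. At each level $l\le m$ with $n_l\ge1$, delete the cells of $Q$-measure less than $2^{-2(m-l)-1}/n_l$. This changes the function in $L_1(Q)$ by at most $\sum_{l\le m}2^{-m}2^{-(m-l)-1}\le2^{-m}$. The resulting function is still in the class.

At level $l$, at most $n_l2^{2(m-l)+1}$ cells can survive. They have at most $(e2^{2(m-l)+1})^{n_l}$ subsets of size at most $n_l$. Therefore

$$\log N(u,\mathcal F_n,Q)\le2\sum_{l\le m}(m-l+1)n_l\le2c\sum_{l\le m}(m-l+1)\lambda^{l-m}H(u)\le H(u).$$

For (d), the probability that some cell of $D_k$ contains two of $V_1,\dots,V_{2^k}$ is at most $2^{-k}$. So this happens only finitely often. The number of $i\in B_k$ with $V_i\in D_k$ and $\xi_i=1$ is binomial with mean $1/4$. It equals $J_k$ with probability at least $\exp(-O(J_k\log(J_k+1)))$, which exceeds $1/k$ for large $k$. These events are independent, so infinitely many of them occur. For each large such $k$, we have $\sup_tU_{2^k}(t)\ge\sum_{l\in\Delta_k}2^{-l}n_l$. $\square$

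**REMARK 3.5.** In this construction, keep in $\mathcal K_k$ only the functions supported on at most one cell. The envelopes and (i)–(vi) are unchanged. Now $\sup_t|U_n(t)|\le\sup_xF_n(x)$ eventually, so the compact L.I.L. holds. Hypothesis (vii) fails for both processes, because by Remarks 3.2 and Theorem 3.1 it would give the L.I.L. for the first one. Thus (vii) is not necessary. Moreover, no condition on the envelopes alone can replace it and yield a necessary and sufficient criterion.

## 4. The limit set.

For $\mathbf t=(t_1,\dots,t_d)$, write $x(\mathbf t)=(x(t_1),\dots,x(t_d))$ and $C(\mathbf t)=\{x(\mathbf t):x\in C\}$. Under the compact L.I.L., $C(\mathbf t)$ is the limit set of $U_n(\mathbf t)$. By compactness, $C$ consists of the functions $x$ with $x(\mathbf t)\in C(\mathbf t)$ for all $\mathbf t$.

If $\tau(\mathcal F)=0$, fix any sequence $\delta_k\to0$ with $\sum_k2^k\Pr\{F^k(X)>\delta_k\}<\infty$. For $n\in B_k$, put $Y_n=f_n(X,\mathbf t)I_{F^k(X)\le\delta_k}$ and

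$$\Lambda_n(\lambda):=n\log E\,e^{\langle\lambda,Y_n-EY_n\rangle},\qquad I_n(y,\eta):=\sup_{\lambda\in\mathbb R^d}\big(\langle\lambda,y\rangle-\eta|\lambda|-\Lambda_n(\lambda)\big).$$

By convex duality, $I_n(y,\eta)$ is the minimum of the Cramér transform $\Lambda_n^*$ over the closed ball of center $y$ and radius $\eta$.

Part (a) of the next theorem extends to arrays the clustering criterion for random walks of Kesten (1970) and Kuelbs (1981); see also Einmahl and Kuelbs (2014). It needs no continuity of $f_n$ in $n$.

**THEOREM 4.1.** *Assume (H.1), (H.2) and the compact L.I.L. Then:*

*(a) $y\in C(\mathbf t)$ if and only if $\ \sum_k\max_{n\in B_k}\Pr\{|U_n(\mathbf t)-y|<\eta\}=\infty$ for each $\eta>0$.*

*(b) If also $\tau(\mathcal F)=0$, then $y\in C(\mathbf t)$ if and only if $\ \sum_k\max_{n\in B_k}e^{-I_n(y,\eta)}=\infty$ for each $\eta>0$.*

PROOF. We write $f_n$ for the vector function $f_n(\cdot,\mathbf t)$. Statement (b) of Theorem 3.1 holds, and so Lemma 2.4 applies.

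Suppose that the series in (a) converges with radius $3\eta$. Let $m=2^{k-1}$. For $n\in B_k$, write $f_n(\cdot,t_j)=u_{n,j}f_m(\cdot,s_{n,j})$. Apply (2.7) to two consecutive blocks of $m$ observations. We obtain a constant $M$, and for each $\theta>0$ a partition $\pi$, such that outside events $\Omega_k$ of summable probability

$$\max_{l\le2m}\|S_l\|_{\mathcal F_m}\le M,\qquad\max_{l\le2m}\|S_l\|_{\mathcal F_m^\pi}\le\theta.$$

Take $\theta=\eta/(d^{1/2}(M+2))$. Group the indices $n\in B_k$ according to the values of $\pi(s_{n,j})$ and $\lfloor u_{n,j}/\theta\rfloor$, $j\le d$. The number of groups is bounded in $k$.

Let $n'$ be the largest index in the group of $n$. Outside $\Omega_k$, we have $|S_nf_n-S_nf_{n'}|\le\eta$. So, if $|U_n(\mathbf t)-y|<\eta$ for some $n$ in this group, then $|S_lf_{n'}-y|<2\eta$ for some $l\le n'$. Stopping at the first such $l$ and using (2.6), we see that the latter event has probability at most $2\Pr\{|U_{n'}(\mathbf t)-y|<3\eta\}$ for large $k$. The Borel–Cantelli lemma gives $y\notin C(\mathbf t)$.

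Conversely, suppose that the series diverges for each $\eta$. Fix $\eta$, and let $n_k$ attain the maximum. By the Khintchine inequality, $\sum_{i\le n_k}|f_{n_k}(X_i)|^2\le2dR_{2^k}^2(\mathcal F^k)$. Since $\rho(\mathcal F)<\infty$, there is $M$ such that the events

$$E_k=\Big\{|U_{n_k}(\mathbf t)-y|<\eta,\ \sum_{i\le n_k}|f_{n_k}(X_i)|^2\le M\Big\}$$

have $\sum_k\Pr(E_k)=\infty$. Let $l_k=\lfloor\gamma n_k\rfloor$, where $0<\gamma<1$. The event $E_k$ is symmetric in $X_1,\dots,X_{n_k}$. Averaging over permutations, we get, for $\gamma$ small enough,

$$E\big[|S_{l_k}f_{n_k}|^2;E_k\big]\le\gamma\big(M+(|y|+\eta)^2\big)\Pr(E_k)\le\tfrac12\eta^2\Pr(E_k).$$

Hence the events $A_k=\{|S_{(l_k,n_k]}f_{n_k}-y|<2\eta\}$ satisfy $\Pr(A_k)\ge\Pr(E_k)/2$.

Restrict $k$ to a residue class, modulo a large integer, on which $\sum\Pr(A_k)=\infty$ and the intervals $(l_k,n_k]$ are disjoint. The sum $S_{l_k}f_{n_k}$ is independent of the $A_j$ with $j\ge k$, and it tends to $0$ in probability by (2.6). The argument for (2.8) shows that $\liminf_n|U_n(\mathbf t)-y|\le3\eta$ with probability at least $1/2$. Since $C(\mathbf t)$ is closed and nonrandom, $y\in C(\mathbf t)$. This proves (a).

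For (b), fix $r>\sigma(\mathcal F)$, and put

$$p_k=\min\big(k,p_{2^k}(\mathcal F^k,r)\big),\qquad\kappa_k=3\max(r\delta_k,r^2/p_k),\qquad\nu_k=2^k\Pr\{F^k(X)>\delta_k\}.$$

Then $\sum_k(e^{-2p_k}+\nu_k)<\infty$ and $\kappa_k\to0$. Let $W$ be a coordinate of $Y_n$, where $n\in B_k$ and $k$ is large. Since $|W|\le\delta_k\le r$, and $\log\cosh z\ge\min(z,z^2)/3$ for $z\ge0$,

$$n\log E\exp(p_kW^2/\kappa_k)\le nE[\cosh(p_kW/r)-1]\le p_k.$$

Let $\mathrm{KL}$ denote relative entropy. The inequality $E_Q\phi\le\mathrm{KL}(Q|P)+\log Ee^\phi$ now gives

$$nE_Q|Y_n|^2\le3d\kappa_k\quad\text{whenever }n\,\mathrm{KL}(Q|P)\le2p_k.\tag{4.1}$$

Let $\tilde U_n$ be the sum of the $n$ truncated terms, so that $\Pr\{\tilde U_n\ne U_n(\mathbf t)\}\le\nu_k$. By (4.1) with $Q=P$ and by (H.1), $nEY_n\to0$. The Chernoff bound gives, for large $n$,

$$\Pr\{|U_n(\mathbf t)-y|<\eta/2\}\le e^{-I_n(y,\eta)}+\nu_k.\tag{4.2}$$

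For a bound in the other direction, suppose that $I_n(y,\eta)\le2p_k$. Since $Y_n$ is bounded, $\Lambda_n^*(z)$ is the least value of $n\,\mathrm{KL}(Q|P)$ subject to $n(E_QY_n-EY_n)=z$ (see Dembo and Zeitouni, 1993). So there is a law $Q$ with $n\,\mathrm{KL}(Q|P)=I_n(y,\eta)$ and $|n(E_QY_n-EY_n)-y|\le\eta$.

Fix $0<\gamma\le1/2$ with $\gamma(|y|+\eta)\le\eta/2$. Let $\tilde Q$ be the product law under which $\lfloor(1-\gamma)n\rfloor$ observations have law $Q$ and the others have law $P$. Under $\tilde Q$, the mean of $\tilde U_n$ is within $3\eta/2+o(1)$ of $y$, and its variance tends to $0$ by (4.1). So $A=\{|\tilde U_n-y|<2\eta\}$ has $\tilde Q(A)\ge1-\gamma$ for large $n$. From

$$\tilde Q(A)\log\frac1{\Pr(A)}\le\mathrm{KL}(\tilde Q|P^n)+\log2\le(1-\gamma)I_n(y,\eta)+\log2$$

we get $\Pr(A)\ge e^{-I_n(y,\eta)}/4$. Thus, whether or not $I_n(y,\eta)\le2p_k$, for large $n$

$$e^{-I_n(y,\eta)}\le4\Pr\{|U_n(\mathbf t)-y|<2\eta\}+4\nu_k+e^{-2p_k}.\tag{4.3}$$

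Part (b) follows from (a), (4.2) and (4.3). $\square$

Finally, we recover the limit set of Theorem A. Condition (4.4) below follows from (ii) and (vi), and it requires no uniformity in $t$.

**COROLLARY 4.2.** *Assume (H.1), (H.2), (H.4), $\tau(\mathcal F)=0$ and the compact L.I.L. Suppose also that, for all $s,t\in T$ and $\eta>0$,*

$$2n\ell_nE[f_n(X,s)f_n(X,t)]\to\Gamma(s,t),\qquad n\ell_nE\big[f_n^2(X,t);|f_n(X,t)|>\eta/\ell_n\big]\to0.\tag{4.4}$$

*Then $C$ is the unit ball of the r.k.h.s. of $\Gamma$.*

PROOF. Fix $\mathbf t$, and let $\Gamma[\lambda]=\sum_{i,j}\lambda_i\lambda_j\Gamma(t_i,t_j)$. We must show that $C(\mathbf t)$ equals

$$\mathcal B:=\{y:\langle\lambda,y\rangle-\Gamma[\lambda]/4\le1\text{ for all }\lambda\}.$$

We claim that, if $s\to\infty$ and $s\le\min(\ell_n,\mu_k)$, where $n\in B_k$, then

$$\Lambda_n(s\lambda)=s^2\Gamma[\lambda]/(4\ell_n)+o(s).\tag{4.5}$$

Let $W=\langle\lambda,Y_n\rangle$ and $\psi(z)=e^z-1-z$. The event $\{F^k>a/\mu_k\}$ contributes at most $\exp(-\mu_k/2+O(s\delta_k))\to0$ to $nE\psi(sW)$. On its complement, $sW$ is bounded, so

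$$|\psi(sW)-s^2W^2/2|=O\big(s^2W^2\min(1,s|W|)\big).$$

By (4.4), $nE[W^2\min(1,s|W|)]=o(1/\ell_n)$. Also by (4.4), removing an event of probability $o(1/n)$ changes $nE\langle\lambda,f_n(X,\mathbf t)\rangle^2$ by $o(1/\ell_n)$. Hence $nE\psi(sW)=s^2\Gamma[\lambda]/(4\ell_n)+o(s)$. Since $nEW\to0$, expanding the logarithm gives $\Lambda_n(s\lambda)=nE\psi(sW)+O(s^2/n)$. This proves (4.5).

If $y\notin\mathcal B$, there are $\lambda$, $\eta>0$ and $\theta>1$ with $\langle\lambda,y\rangle-\eta|\lambda|-\Gamma[\lambda]/4>\theta$. By (4.5), $I_n(y,\eta)\ge\theta\min(\ell_n,\mu_k)$ for large $n$. So the series in Theorem 4.1(b) converges.

Let $y\in\mathcal B$ and $\eta>0$. Put $K=\{k:\mu_k\ge\log k\}$. Since $\sum_ke^{-\mu_k}<\infty$, we have $\sum_{k\in K}1/k=\infty$. Along $n=2^k$, $k\in K$, the concave functions

$$\lambda\mapsto\langle\lambda,y\rangle-\eta|\lambda|-\ell_n^{-1}\Lambda_n(\ell_n\lambda)$$

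converge pointwise by (4.5). The limit vanishes at $0$ and is at most $1-\eta|\lambda|$, so its maximum is attained and is less than $1$. By concavity, the suprema converge to this maximum. Thus $e^{-I_n(y,\eta)}\ge e^{-\ell_n}\ge1/k$ for large $k\in K$, and the series diverges. $\square$

**REMARK 4.3.** Under the hypotheses of Theorem 4.1(b), suppose that $\ell_n^{-1}\Lambda_n(\ell_n\lambda)$ has a finite limit $\Lambda(\lambda)$ for each $\lambda$. The last two paragraphs of the preceding proof then give $C(\mathbf t)=\{y:\Lambda^*(y)\le1\}$. Compound Poisson limits $\Lambda$ yield sets of the kind found by Deheuvels and Mason (1990) and in Section 5 of Arcones (1997). The Gaussian and Poisson ranges are therefore two cases of one formula, which also applies when no such limit exists.
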